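# On the Separation Rank of Graph Neural Networks of Finite Width and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Separation rank measures the interaction that a graph neural network (GNN) models between the two sides of a partition of vertices. For GNNs with product aggregation, Razin, Verbin and Cohen bounded its logarithm from above through the *walk index*, which grows exponentially with depth. Their lower bound never exceeds the width. We close this gap. On every bounded degree graph, at every width $D\ge32$ and depth $L\ge2$, the log separation rank of a graph prediction GNN equals an explicit minimum cut, up to constants that depend only on the degree bound. The formula shows that the walk index is the right quantity only up to depth of order $\log D$. On lattices it then gives way to an area law, in which each boundary vertex contributes $\Theta(DL^2)$, and finally to a volume law, in which each vertex contributes $\Theta(DL)$. For graphs of arbitrary degree we prove a companion law based on ranks of blocks of the adjacency matrix. It is tight up to absolute constants on regular graphs, over a broad range of network sizes.

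## 1 Introduction

Most analyses of GNN expressivity let width or depth grow without bound. Razin, Verbin and Cohen (2023) asked what a network of a given size can do. They measured the interaction between a set of vertices $I$ and its complement by *separation rank*. For a GNN with product aggregation, width $D$ and depth $L$, they proved that the log separation rank is $O(\mathrm{WI}_{L-1}(I)\log D)$. The *walk index* $\mathrm{WI}_{L-1}(I)$ counts the walks of length $L-1$ that start at the boundary of the partition.

Their lower bound has the form $\rho\log(1+(D-1)/\rho)$ for a walk count $\rho$, so it is at most $D-1$. The two bounds can therefore be close only when the width is roughly as large as the walk index. On a large graph this fails at every depth, and the gap grows linearly with the boundary and exponentially with $L$. Sending $D$ or $L$ to infinity on a fixed graph would not settle the question either, because the graphs of interest are larger than the network.

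This paper determines the log separation rank with constants that are uniform in the width, the depth, the partition and the size of the graph. Each vertex receives a *capacity* and a *lifetime*, both computed from its walk count and the width. The answer is a minimum cut with these weights, which we call the *capacity index*. The main difficulty is the lower bound. It requires a network whose weights are shared by all vertices to route a maximum flow through an arbitrary graph.

Section 2 fixes notation and Section 3 defines the architecture. Section 4 presents the results. Section 5 applies them to the relation between connectivity and interaction, and Section 6 concludes. Related work, extensions and proofs appear in Appendices A, B and C.

## 2 Preliminaries

### 2.1 Notation

Let $\mathcal G$ be an undirected graph on vertices $V$, with all self-loops and adjacency matrix $A$. The neighborhood $N(i)$ contains $i$. We write $\delta$ and $\Delta$ for the smallest and largest $|N(i)|$, and assume $\delta\ge2$. The ball of radius $r$ around $i$ is $\mathcal B(i,r)$. The *boundary* $C_J$ of $J\subseteq V$ consists of the vertices, on either side, that have a neighbor across $(J,J^c)$. We fix $I\subseteq V$ with $C_I\ne\emptyset$.

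Let $\rho_l(i)$ be the number of length $l$ walks from $i$, so that $\mathrm{WI}_{L-1}(I)=\sum_{i\in C_I}\rho_{L-1}(i)$. For $j\in N(i)$,
$$\delta\rho_l(i)\le\rho_{l+1}(i)\le\Delta\rho_l(i),\qquad \rho_l(j)\le\rho_{l+1}(i)\le\Delta\rho_l(i).\tag{1}$$

The submatrix of $M$ with rows $X$ and columns $Y$ is $M[X,Y]$. Logarithms are natural. Asymptotic notation hides absolute constants, unless a subscript indicates otherwise.

### 2.2 Separation Rank

**Definition 1** (Beylkin and Mohlenkamp, 2002). For a function $f$ of the vertex features, $\mathrm{sep}(f;I)$ is the least $R$ such that $f=\sum_{r=1}^R g_r\bar g_r$, where each $g_r$ depends only on features in $I$ and each $\bar g_r$ only on features in $I^c$.

Equivalently, it is the rank of the matrix of values of $f$, with rows and columns indexed by assignments to the two sides.

## 3 Graph Neural Networks

We study the architecture of Razin et al. (2023). Vertex $i$ starts from its features $h_i^{(0)}\in\mathbb R^{D_x}$. For $l=1,\dots,L$,
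$$h_i^{(l)}=\bigodot_{j\in N(i)}W^{(l)}h_j^{(l-1)}\in\mathbb R^D,$$
where $\odot$ is the entrywise product. For graph prediction the output is $f_\theta=W^{(o)}\bigodot_{i\in V}h_i^{(L)}$, where $W^{(o)}\in\mathbb R^{1\times D}$ and $\theta$ collects all weights. For prediction at a vertex $t$ it is $f_{\theta,t}=W^{(o)}h_t^{(L)}$.

We assume $D_x\ge D$. Otherwise the upper bounds are unchanged, and the lower bounds hold with $D_x$ in place of $D$.

## 4 Theoretical Analysis: Modeled Interactions at Every Width and Depth

### 4.1 Overview and Implications

The output is homogeneous of degree $\rho_{L-l}(i)$ in $h_i^{(l)}$. The walk index bound charges $\log D$ for each of these occurrences. But they are occurrences of one vector, so only the number of monomials matters. Its logarithm, at degree $r$, is
$$\kappa(r):=\log\binom{D-1+r}{r}=\begin{cases}\Theta\big(r(1+\log(D/r))\big)&1\le r\le D,\\ \Theta\big(D(1+\log(r/D))\big)&r\ge D,\end{cases}\tag{2}$$
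for $D\ge2$. The function $\kappa$ is increasing and concave, with $\kappa(0)=0$.

**Definition 2.** The *capacity* and *lifetime* of a vertex $i$ are
$$c(i):=\kappa(\rho_{L-1}(i)),\qquad \tau(i):=1+\max\{0,\log(\rho_{L-1}(i)/D)\}.$$
The *capacity index* of $I$ is
$$\Psi(I):=\min_{J\subseteq V}\Big\{\sum_{i\in I\triangle J}c(i)+\sum_{i\in C_J}\tau(i)c(i)\Big\}.$$

One may move a vertex to the other side by paying its capacity once. Each vertex on the resulting boundary is then paid for throughout its lifetime. Since $i\in C_J$ exactly when $J$ splits $N(i)$, this is a hypergraph minimum cut, computable in polynomial time.

**Theorem 1** (informally stated). *On graphs of bounded degree, for all $D\ge32$, all $L\ge2$ and almost all weights,*
$$\log\mathrm{sep}(f_\theta;I)=\Theta_\Delta(\Psi(I)).$$

To unpack the formula, define its unweighted version
$$\Gamma_T(I):=\min_{J\subseteq V}\{|I\triangle J|+T|C_J|\}.$$

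**Shallow networks.** Suppose $\Delta^{L-1}\le\sqrt D$. Then $\tau(i)=1$ and $c(i)=\Theta(\rho_{L-1}(i)\log D)$. Since $C_I\subseteq N(I\triangle J)\cup C_J$, the choice $J=I$ is optimal up to a factor $O_\Delta(1)$. We obtain $\Theta_\Delta(\mathrm{WI}_{L-1}(I)\log D)$, so the walk index bound is tight.

**Deeper networks.** Suppose $L\ge1+2\log_2D$. Then $\tau(i)=\Theta_\Delta(L)$ and $c(i)=\Theta_\Delta(DL)$, so
$$\log\mathrm{sep}(f_\theta;I)=\Theta_\Delta\big(DL\cdot\Gamma_L(I)\big).\tag{3}$$

**Lattices.** Let $I$ be a cube of side $\ell$ in a $d$-dimensional torus of side at least $2\ell$. Each of the $\ell^{d-1}$ parallel lines through the cube contains a vertex of $C_J$ or at least $\ell$ vertices of $I\triangle J$. Comparing with $J=I$ and $J=\emptyset$ gives $\Gamma_L(I)=\Theta_d(\min\{L\ell^{d-1},\ell^d\})$. This yields three regimes.

| Regime | Depth | Order of $\log\mathrm{sep}$ |
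|---|---|---|
| Walk index law | $\Delta^{L-1}\le\sqrt D$ | $\ell^{d-1}\Delta^{L-1}\log D$ |
| Area law | $1+2\log_2D\le L\le\ell$ | $\ell^{d-1}DL^2$ |
| Volume law | $L\ge\max\{\ell,\,1+2\log_2D\}$ | $\ell^dDL$ |

Theorem 1 also covers the transitions between them.

### 4.2 Formal Presentation

**Theorem 2.** *For all $D,L\ge2$ and all weights, $\log\mathrm{sep}(f_\theta;I)=O(\Delta^2\,\Psi(I))$.*

*Proof sketch (proof in Appendix C.1).* We unroll the network from its output, expanding into monomials only the embeddings that receive a message across the cut. ∎

**Theorem 3.** *For $D\ge32$, $L\ge2$ and all weights outside a set of Lebesgue measure zero, $\log\mathrm{sep}(f_\theta;I)=\Omega(\Delta^{-35}\,\Psi(I))$.*

*Proof sketch (proof in Appendix C.3).* A few channels suffice to maintain a sparse set of hubs, each repeatedly raising a private number to a power. These powers act as independent gains in space and time, which overcomes weight sharing. A max-flow min-cut theorem then brings many independent vectors from the two sides to common hubs. Each hub forms an inner product, and the remaining layers raise it to a high power. ∎

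Some dependence on $\Delta$ is unavoidable, because many vertices of a dense graph may carry the same information. Replacing cardinalities by ranks accounts for this.

**Definition 3.** Let $r(J,K):=\operatorname{rank}A[K^c,J]$ and $d(J,K):=r(J,K)+r(K,J)$. The *rank index* of $I$ is
$$\Phi_T(I):=\min_{J,K\subseteq V}\{\operatorname{rank}A[V,I\triangle J]+T\,d(J,K)\}.$$

**Theorem 4.** *For every graph and all weights,*
$$\log\mathrm{sep}(f_\theta;I)=O\big(DL\log\Delta\cdot\Phi_L(I)\big).$$
*If $\max\{32,L\}\le D\le\delta^{(L-1)/2}$, then for almost all weights,*
$$\log\mathrm{sep}(f_\theta;I)=\Omega\big(DL\log\delta\cdot\Phi_L(I)\big).$$

The bounds differ by a factor $O(\log\Delta/\log\delta)$. This is an absolute constant for regular graphs of any degree, and $O(\log|V|)$ for all graphs.

*Proof sketch (proof in Appendix C.4).* Two channels per layer can switch off everything except a prescribed set of vertices with independent adjacency rows. This routes a maximum flow without loss. A count of partial derivatives converts the flow into separation rank. ∎

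## 5 Application: Connectivity and Modeled Interactions

Razin et al. (2023) concluded that better connected regions can interact more strongly, and based an edge sparsification algorithm on preserving walk indices. For general partitions, that principle can fail outside the shallow regime. In the following examples $D\ge32$ and the weights are generic.

**The walk index can order partitions incorrectly.** Take $L\ge1+2\log_2D$ and a cycle with at least $L^2$ vertices. Let $I_1$ be an arc covering half the cycle, and let $I_2$ consist of $\lceil\sqrt L\rceil$ well separated vertices. The walk index of $I_2$ is larger by a factor $\Theta(\sqrt L)$. Yet $\Gamma_L(I_1)=\Theta(L)$ and $\Gamma_L(I_2)\le\lceil\sqrt L\rceil$. By (3), the log separation rank of $I_1$ is larger by a factor $\Omega(\sqrt L)$.

**Removing edges can strengthen interaction.** The complete graph on $n$ vertices has $\operatorname{rank}A=1$, so every log separation rank is $O(DL\log n)$. Keep only the edges of a cubic expander. For $L\ge1+2\log_2D$, equation (3) gives $\Theta(nDL)$ for every balanced partition, although every walk index has decreased.

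**Two cliques.** The running example of Razin et al. consists of two equal cliques joined by an edge, with two partitions whose walk indices differ by a factor $\Theta(n)$. Here $\operatorname{rank}A\le4$. In the range of Theorem 4, both partitions have log separation rank $\Theta(DL\log n)$.

## 6 Conclusion

### 6.1 Summary

On bounded degree graphs, one minimum cut determines the log separation rank of a GNN with product aggregation, up to constants, at every depth $L\ge2$ and width $D\ge32$. The walk index is its shallow special case. On dense graphs, cardinalities must be replaced by ranks.

### 6.2 Limitations and Future Work

The exponent of $\Delta$ in Theorem 3 is large and has not been optimized. The lower bound in Theorem 4 needs $L\le D\le\delta^{(L-1)/2}$. For vertex prediction, our bounds match only up to the radius of a ball around the target (Appendix B). All results concern exact separation rank and product aggregation. They do not describe the magnitude of the interactions in a trained network.

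## Appendix A. Related Work

**Separation rank.** Cohen and Shashua (2017) brought this measure to deep learning. To our knowledge, the best published bounds for GNNs are those of Razin et al. (2023), restated in Razin (2024). Levine et al. (2020) used monomial counting to find a transition at logarithmic depth in self-attention networks, and our upper bounds rest on the same counting principle. Wang et al. (2026) apply it to a polynomial decoder with unrestricted encoders. Sharir and Shashua (2018) and Levine et al. (2019) prove lower bounds for overlapping convolutional networks.

**Cuts and flows.** Minimum cuts bound the ranks of tensor networks but need not be attained (Cui et al., 2016). Hastings (2017) proves asymptotic tightness as the bond dimension grows on a fixed network. Cuts also describe entanglement growth in random circuits (Nahum et al., 2017) and bound communication in GNNs over finite alphabets (Loukas, 2020). The functional $\Gamma_T$ is a discrete form of the one studied by Chan and Esedoglu (2005).

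**Techniques.** We use the linear network model of Avestimehr et al. (2011). Our passage to time-independent cuts is in the spirit of Ford and Fulkerson (1958). We also use Kronecker substitution, the maximal rank argument of Flanders (1962), and the partial derivative method of Nisan and Wigderson (1997).

## Appendix B. Extensions of the Analysis

**Multiple edge types.** Theorems 2 and 3 remain true if edges have separate weight matrices, shared in any pattern within a layer. Lemma 1(a) does not use sharing, and fully shared weights are a special case in Lemma 2(i). In particular, the table in Section 4.1 applies to overlapping convolutional networks with product aggregation and stride one.

**Vertex prediction.** For $U\subseteq V$, let $\Phi_T^U$ and $\Gamma_T^U$ be the indices of $I\cap U$ in the subgraph induced by $U$.

**Theorem 5.** *For all weights,*
$$\log\mathrm{sep}(f_{\theta,t};I)\le\log D+O\big(DL\log\Delta\cdot\Phi_L^{\mathcal B(t,L)}\big).$$
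*If $100\le L\le D\le\delta^{L/8}$, then for almost all weights,*
$$\log\mathrm{sep}(f_{\theta,t};I)=\Omega\big(DL\log\delta\cdot\Phi_L^{\mathcal B(t,L/4)}\big).$$
*The condition $L\le D$ can be replaced by $D\ge32$ at the cost of a factor $\Delta^{32}$.*

The proof is in Appendix C.5.

## Appendix C. Deferred Proofs

### C.1 Proof of Theorem 2 and the Upper Bound in Theorem 4

**Lemma 1.** *Let $J_0=I$ and $J_1,\dots,J_L\subseteq V$. Let $F_l$ be the set of vertices $i$ having a neighbor $j$ for which exactly one of $i\in J_l$ and $j\in J_{l-1}$ holds. Then $\log\mathrm{sep}(f_\theta;I)-\log D$ is at most each of*
$$\text{(a)}\ \sum_{l=1}^L\sum_{i\in F_l}\kappa(\rho_{L-l}(i)),\qquad\text{(b)}\ D\log(1+\Delta^L)\sum_{l=1}^Ld(J_{l-1},J_l).$$

*Proof.* Consider a product $PQ$, where $P$ is a polynomial in $(h_i^{(l)})_{i\in J_l}$ and $Q$ is a polynomial in the other embeddings of layer $l$. Call it *$l$-split* if it is homogeneous of degree $\rho_{L-l}(i)$ in each $h_i^{(l)}$. The output is a sum of $D$ products that are $L$-split, and a $0$-split product is separable. It suffices to bound the number of $(l-1)$-split products needed to express an $l$-split one.

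Substitute $h_{i,d}^{(l)}=\prod_{j\in N(i)}y_{j,d}$, where $y_j=W^{(l)}h_j^{(l-1)}$. Every resulting monomial has degree $\sum_{i\in N(j)}\rho_{L-l}(i)=\rho_{L-l+1}(j)$ in $y_j$, as required.

(a) Expand $PQ$ into monomials of $(h_i^{(l)})_{i\in F_l}$. There are at most $\prod_{i\in F_l}e^{\kappa(\rho_{L-l}(i))}$ of them, and each becomes a monomial in $y$. Its coefficient is a product of two polynomials. By the definition of $F_l$, one involves only $(y_j)_{j\in J_{l-1}}$ and the other only the remaining $y_j$.

(b) Group the terms of $P$ by their monomial in $(y_j)_{j\notin J_{l-1}}$. For each coordinate $d$, the exponent vector lies in the row space of $A[J_l,J_{l-1}^c]$ and has integer entries in $[0,\Delta^L]$. A subspace of dimension $k$ projects injectively onto some $k$ coordinates. Hence there are at most $(1+\Delta^L)^{D\,r(J_l,J_{l-1})}$ groups. Likewise $Q$ gives at most $(1+\Delta^L)^{D\,r(J_{l-1},J_l)}$ groups. Multiply the two expansions. ∎

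For Theorem 2, take $J_1=\dots=J_L=J$. Then $F_1\subseteq N(I\triangle J)\cup C_J$, and $F_l=C_J$ for $l\ge2$. By (1) and concavity, adjacent capacities differ by a factor at most $\Delta$. So $N(I\triangle J)$ contributes at most $\Delta^2\sum_{i\in I\triangle J}c(i)$.

Next, $\sum_l\kappa(\rho_{L-l}(i))=O(\tau(i)c(i))$. Indeed, the arguments at least halve at each step, so $O(\tau(i))$ of them exceed $D$, and each contributes at most $c(i)$. By (2), the others contribute $O(c(i))$ in total. This proves Theorem 2.

For Theorem 4, apply (b) to the sequence $I,K,J,K,J,\dots$. Since $d(I,K)\le d(J,K)+2\operatorname{rank}A[V,I\triangle J]$, optimal $J,K$ make the sum at most $2\Phi_L(I)$. The term $\log D$ is absorbed because $\Phi_L(I)\ge1$, which follows from $C_I\ne\emptyset$ and Lemma 4(i) below. ∎

### C.2 Technical Lemmas for the Lower Bounds

Let $R^*:=\max_\theta\mathrm{sep}(f_\theta;I)$. Fix *left* variables $\xi$ and *right* variables $\eta$. A *channel* is a function of $(\xi,\eta)$ with values in $\mathbb R^V$. Write $\Pi(u)_i:=\prod_{j\in N(i)}u_j$.

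A list of at most $D$ channels is *computable at layer $0$* if its entries in $I$ depend only on $\xi$ and its other entries only on $\eta$. Further computable lists, always of at most $D$ channels, are obtained in three ways:

- taking linear combinations of channels, at the same layer;
- taking pointwise limits of lists, at the same layer;
- applying $\Pi$ to every channel, which advances one layer.

**Lemma 2.** *(i) $\mathrm{sep}(f_\theta;I)=R^*$ for almost all $\theta$. (ii) If $s$ belongs to a list computable at layer $l<L$, then $\prod_is_i^{\rho_{L-l}(i)}$ has separation rank at most $R^*$ between $\xi$ and $\eta$.*

*Proof.* (i) Some $R^*\times R^*$ minor of the matrix of values is a nonzero polynomial in $\theta$.

(ii) Having separation rank at most $R^*$ means that all larger minors vanish. This property is preserved by scaling, by substitutions within each side, and by pointwise limits.

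Suppose first that $s_i=w^\top h_i^{(l)}$ for an actual network on substituted inputs. Let $w^\top$ be the first row of $W^{(l+1)}$, and let all later weights copy the first coordinate. The output is the stated product. By continuity and induction on the three rules, every computable list lies in the pointwise closure of linear images of actual embeddings. ∎

We use two facts repeatedly. First, for disjoint vectors of variables $\xi_z,\eta_z\in\mathbb R^p$,
$$\mathrm{sep}\Big(\prod_z\langle\xi_z,\eta_z\rangle^{e_z}\Big)=\prod_z\binom{p-1+e_z}{p-1},\tag{4}$$
because the coefficient matrix in the monomial bases is diagonal. This also holds if the variables are restricted to be positive.

Second, let $b$ be a channel that does not depend on $(\xi,\eta)$. One layer can map $(b,u)$ to $(\Pi(b),\Pi'(b)u)$, where
$$\Pi'(b)u=\lim_{\varepsilon\to0}\frac{\Pi(b+\varepsilon u)-\Pi(b)}{\varepsilon},\qquad\Pi'(b)_{ij}=A_{ij}\prod_{k\in N(i)\setminus\{j\}}b_k.$$
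In particular, $\Pi'(\mathbf 1)=A$.

The next lemma is the max-flow min-cut theorem for the networks of Avestimehr et al. (2011). We quote the combinatorial form of Goemans et al. (2012), which holds over any field.

**Lemma 3.** *Let $M_t\in\mathbb R^{V_t\times V_{t-1}}$ for $t=1,\dots,n$. A flow of value $k$ is a sequence of $k$-element sets $S_t\subseteq V_t$ such that every $M_t[S_t,S_{t-1}]$ is nonsingular. The largest value of a flow is the minimum of $\sum_t\operatorname{rank}M_t[V_t\setminus J_t,J_{t-1}]$ over $J_t\subseteq V_t$ with $J_0=V_0$ and $J_n=\emptyset$.*

The following lemma applies to induced subgraphs as well.

**Lemma 4.** *(i) $\Phi_T(I)\le\Gamma_T(I)\le\Delta^3\Phi_T(I)$. (ii) If $J_0=J_{2T}=I$ and $k=\sum_{t=1}^{2T}r(J_{t-1},J_t)$, then $\Phi_T(I)\le2k$.*

*Proof.* (i) The first inequality follows from $d(J,J)\le|C_J|$. For the second, a matrix with at most $s$ nonzero entries per row and column has at most $s^2\cdot\operatorname{rank}$ nonzero entries, since a row basis meets every nonzero column. Thus $|I\triangle J|\le\Delta^2\operatorname{rank}A[V,I\triangle J]$. Each $j\in C_J\setminus J$ indexes a nonzero row of $A[K^c,J]$ if $j\notin K$, and of $A[J^c,K]$ if $j\in K$. Hence $|C_J|\le\Delta|C_J\setminus J|\le\Delta^3d(J,K)$.

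(ii) Put $E_t=J_{2t}$ and $O_t=J_{2t-1}$. The standard rank inequality for submatrices (Schrijver, 1979) gives
$$r(J,K)+r(J',K')\ge r(J\cap J',K\cap K')+r(J\cup J',K\cup K').$$
Let $E^{(s)}$ be the set of vertices lying in at least $s$ of $E_1,\dots,E_T$, and define $O^{(s)}$ likewise. Uncross the pairs $(E_{t-1},O_t)$, and separately the pairs $(O_t,E_t)$. Since $E_0=E_T$, we obtain $\sum_{s=1}^Td(E^{(s)},O^{(s)})\le k$. Choose $s$ whose term is at most $k/T$.

A vertex of $I\triangle E^{(s)}$ lies in some but not all $E_t$, so it lies in some $Y_t:=E_{t-1}\setminus E_t$. Splitting the rows by $O_t$ and using the symmetry of $A$ gives
$$\operatorname{rank}A[V,Y_t]\le r(E_{t-1},O_t)+r(O_t,E_t).$$
Summing over $t$ yields $\operatorname{rank}A[V,I\triangle E^{(s)}]\le k$. ∎

### C.3 Proof of Theorem 3

#### C.3.1 Interactions in the First Layer

This step is the construction of Razin et al. (2023), with independent variables on different edges.

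**Lemma 5.** $\sum_{i\in C_I}c(i)\le\Delta^4\log R^*$.

*Proof.* Repeatedly pick a remaining $i\in C_I$ of largest capacity, pair it with a neighbor across the partition, and discard $\mathcal B(i,4)$. The picked vertices carry at least a $\Delta^{-4}$ fraction of the sum. No vertex is adjacent to two pairs.

Give each pair positive features $\xi_i,\eta_i\in\mathbb R^D$, and give all other vertices the all-ones vector. Apply $\Pi$, and let $s$ be the sum of the channels. Then $s_v=\langle\xi_i,\eta_i\rangle$ at each common neighbor $v$ of a pair, including $v=i$. Every other entry is positive and depends on one side only. Apply Lemma 2, divide out the one-sided factors, and use (4). ∎

#### C.3.2 Routing Through Hubs

**Lemma 6.** *Let $D\ge32$ and $q\le D/4$. Let $U_1,\dots,U_q\subseteq V$, and let $T_1,\dots,T_q$ be distinct positive integers with $12T_a+4<L$. Suppose $\operatorname{dist}(U_a,U_b)>26\max\{T_a,T_b\}$ for $a\ne b$. Then there are sets $S_a$, whose vertices lie within distance $12T_a$ of $U_a$, such that $|S_a|\ge\Gamma_{T_a}^{U_a}/(2\Delta^{32})$ and*
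$$\log R^*\ge\frac D{16}\sum_{a=1}^q\sum_{z\in S_a}\log\Big(1+\frac{\rho_{L-12T_a-4}(z)}D\Big).$$

*Proof.* **Hubs.** Call $z$ *minimal* if no $N(i)$ is a proper subset of $N(z)$. Every neighborhood contains a minimal vertex. Let $Z$ be a maximal set of minimal vertices at pairwise distance at least $4$. Every vertex $v$ then has a *hub* $\pi(v)\in Z$ within distance $4$.

Put $[z]:=\{i:N(i)=N(z)\}$, $m_z:=|[z]|$ and $n_z:=|N(z)|\ge2$. The sets $N(z)$, $z\in Z$, are disjoint and have no edges between them. By minimality, $N(i)\subseteq N(Z)$ holds exactly when $i\in[z]$ for some $z\in Z$.

For $\gamma\in\mathbb R^Z$, let $\gamma^\bullet$ equal $\gamma_z$ on $[z]$, and let $\gamma^\circ$ equal $\gamma_z$ on $N(z)$. Both are zero elsewhere. With entrywise powers,
$$\Pi(\mathbf 1-1^\bullet+\gamma^\bullet)=\mathbf 1-1^\circ+(\gamma^m)^\circ,\qquad\Pi(\gamma^\circ)=(\gamma^n)^\bullet.$$
Taking $\gamma=0$ in the first identity recovers $1^\circ$. Thus three channels can hold $(\mathbf 1,1^\bullet,\gamma^\bullet)$ at even layers and the corresponding $\circ$-vectors at odd layers. Every two layers, $\gamma_z$ is raised to the power $m_zn_z$. One more channel preserves the indicator of any chosen subset of $Z$. Moreover, if $u$ is supported on $N(Z)$, then
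$$\Pi'(b^\circ)u=\Big(b_z^{\,n_z-1}\sum_{j\in N(z)}u_j\Big)^\bullet.\tag{5}$$

**Transport.** A *round* consists of twelve layers acting on a signal channel $u$:

- The first ten apply $A$.
- The eleventh applies $Q:=\Pi'(\mathbf 1+1^\bullet)-A$.
- The twelfth applies (5), with $b$ the current power of $\gamma$.

The matrix $Q$ is nonnegative, its rows vanish outside $N(Z)$, and $Q_{zj}>0$ for $j\in N(z)\setminus\{z\}$. Hence round $t$ maps $u$ to $(G_tPu)^\bullet$, where
$$P:=A[Z,V]\,QA^{10},\qquad G_t:=\operatorname{diag}\big(\gamma_z^{\,\sigma_z(m_zn_z)^{6(t-1)}}\big)$$
for positive integers $\sigma_z$. The entry $P_{zv}$ is positive if $\operatorname{dist}(z,v)\le9$, and zero if $\operatorname{dist}(z,v)>12$. The same holds for the $Z\times Z$ matrix $\bar P$ defined by $\bar Pw=Pw^\bullet$. After $T$ rounds the signal is $(M_Tu)^\bullet$, where
$$M_T=G_T\bar PG_{T-1}\cdots\bar PG_1P.$$

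**Size of the flow.** Fix $(U,T)=(U_a,T_a)$. Apply Lemma 3 to the following $2T$ matrices: $P[Z,I\cap U]$, then $T-1$ copies of $\bar P$, then $T-1$ copies of $\bar P^\top$, and finally $P[Z,U\setminus I]^\top$. We obtain a flow $(X_t)_{t=0}^{2T}$ and a cut $(J_t)$ of the same value $k$. Rows and columns have at most $\Delta^{12}$ nonzero entries, so the blocks of the cut contain at most $\Delta^{24}k$ nonzero entries in total.

Set $\tilde J_t=U\cap\pi^{-1}(J_t)$ for $0<t<2T$, and $\tilde J_0=\tilde J_{2T}=I\cap U$. Consider a nonzero entry $(i,j)$ of $A[U\setminus\tilde J_t,\tilde J_{t-1}]$. Applying $\pi$ to the endpoints in intermediate layers gives a nonzero entry of the $t$-th block, since the resulting distance is at most $9$. Each entry arises at most $\Delta^5$ times. Lemma 4, applied in the subgraph induced by $U$, gives $\Gamma_T^U\le2\Delta^{32}k$. Put $S_a:=X_T$.

**Realizing the flow.** Regard the diagonal entries of $G_1,\dots,G_T$ as independent variables. By the Cauchy–Binet formula, $\det M_T[X_T,X_0]$ has degree at most one in each. It is nonzero when $G_t$ is the indicator of $X_t$. Likewise, $\det M_T[X_T,X_{2T}]$ is nonzero when $G_t$ is the indicator of $X_{2T-t}$.

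Substituting the actual powers of $\gamma$ maps distinct squarefree monomials to distinct monomials. So both determinants are nonzero polynomials in $\gamma$. Fix $\gamma$ that makes them nonzero for all $a$. In particular, $S_a$ lies within distance $12T_a$ of $U_a$.

By choosing inputs on $X_0\subseteq I$ and $X_{2T}\subseteq I^c$, we can now prescribe the signal at each $z\in S_a$ after $T_a$ rounds to be any function of $\xi$ plus any function of $\eta$. These values depend only on inputs within distance $24T_a$ of $U_a$, so different regions do not interfere. We transport $p+1$ signals $u_0,\dots,u_p$, where $p=\lfloor D/8\rfloor$.

**Forming inner products.** After round $T_a$, process copies of the signals for four layers while transport continues. The first three layers apply $A$, then $\Pi'(1_{S_a}^\circ)$, then $A$. Signal $d$ becomes $v_d^\circ$, where $v_{z,d}=n_zm_z^2u_{z,d}$ on $S_a$ and $v_{z,d}=0$ at other hubs. The fourth layer computes $\Pi'(1^\circ)v_0^\circ$ and, for $d\ge1$,
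$$\lim_{\varepsilon\to0}\frac{\Pi(1^\circ+\varepsilon v_d^\circ)+\Pi(1^\circ-\varepsilon v_d^\circ)-2\cdot1^\bullet}{\varepsilon^2}=\big(n(n-1)v_d^2\big)^\bullet.$$
Their sum $s_a$ is supported on the classes $[z]$ with $z\in S_a$. There it equals $\alpha_zu_{z,0}+\beta_z\sum_{d\ge1}u_{z,d}^2$, for positive constants $\alpha_z,\beta_z$. Prescribe
$$u_{z,d}=\xi_{z,d}+\eta_{z,d}\quad(d\ge1),\qquad\alpha_zu_{z,0}=-1-\beta_z\|\xi_z\|^2-\beta_z\|\eta_z\|^2.$$
Then $\mathbf 1+s_a$ equals $2\beta_z\langle\xi_z,\eta_z\rangle$ on these classes, and $1$ elsewhere.

**Accumulating.** One further channel starts at $\mathbf 1$ and evolves under $\Pi$. At layer $12T_a+4$ we add $s_a$ to it. At that moment it differs from $1$ only within distance $12T_a+1$ of regions $U_b$ with $T_b<T_a$. So it equals $1$ on the support of $s_a$, and the addition amounts to entrywise multiplication by $\mathbf 1+s_a$.

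Since $\Pi$ is multiplicative, Lemma 2 applied after the last addition yields a nonzero multiple of
$$\prod_a\prod_{z\in S_a}\langle\xi_z,\eta_z\rangle^{e_z},\qquad e_z\ge\rho_{L-12T_a-4}(z).$$
The bound follows from (4), from $\binom{p-1+e}{p-1}\ge(1+e/D)^{p-1}$, and from $p-1\ge D/16$.

It remains to count channels. We use four controls (including the base point $\mathbf 1+1^\bullet$), $q$ indicators, one accumulator, and at most $3(p+1)$ signal channels. The total is at most $8+5D/8\le D$. ∎

#### C.3.3 Combining Different Lifetimes

By (1), $\tau$ changes by at most $\log\Delta\le\Delta$ along an edge. Let $a_0$ be the least integer with $2^{a_0}\ge400\Delta$. For $a\ge a_0$, put
$$U_a:=\{i:2^{a-1}\le\tau(i)\le2^{a+3}\},\qquad T_a:=\lfloor2^a/(200\Delta)\rfloor,\qquad\Gamma^{(a)}:=\Gamma_{T_a}^{U_a}.$$
We prove
$$\Psi(I)=O\Big(\Delta\sum_{i\in C_I}c(i)+\Delta^2D\sum_a2^a\Gamma^{(a)}\Big),\tag{6}$$
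$$D\sum_a2^a\Gamma^{(a)}=O(\Delta^{33}\log R^*).\tag{7}$$
Together with Lemmas 2 and 5, these imply Theorem 3.

*Proof of (6).* Let $J_a$ attain $\Gamma^{(a)}$ on $U_a$ and agree with $I$ elsewhere. Put $J_{a_0-1}=I$. For $a\ge a_0$, draw a threshold $\vartheta_a$ uniformly from $[2^a,2^{a+1}]$, and let band $a$ be $\{i:\vartheta_a\le\tau(i)<\vartheta_{a+1}\}$. This band and its neighbors lie in $U_a$. Let band $a_0-1$ be $\{i:\tau(i)<\vartheta_{a_0}\}$. Define $J$ to agree with $J_a$ on band $a$.

By (2), $c(i)=O(D\tau(i))$. Hence $I\triangle J$ costs $O(D\sum_a2^a\Gamma^{(a)})$. Now let $i\in C_J$ lie in band $a$, and let $j$ be a neighbor across $J$. There are three cases.

- *$J_a$ separates $i$ from $j$, and $a=a_0-1$.* Then $i\in C_I$ and $\tau(i)=O(\Delta)$. This gives the first term of (6).
- *$J_a$ separates them, and $a\ge a_0$.* There are at most $\Gamma^{(a)}/T_a$ such $i$, each of weight $O(D4^a)$. They cost $O(\Delta D2^a\Gamma^{(a)})$.
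- *$J_a$ does not separate them.* Then a threshold lies between $\tau(i)$ and $\tau(j)$, and $j\in I\triangle J_b$ for some $b\ge a_0$. For fixed $b$ there are at most $\Delta\Gamma^{(b)}$ adjacent pairs with $j\in I\triangle J_b$. Each straddles a threshold with probability $O(\Delta2^{-b})$ and has weight $O(D4^b)$. The expected cost is $O(\Delta^2D2^b\Gamma^{(b)})$.

Some choice of thresholds therefore satisfies (6).

*Proof of (7).* Since $2^{L-1}\le\rho_{L-1}(i)\le\Delta^{L-1}$, any two lifetimes have ratio $O(\log\Delta\log D)$. So $O(\log(\Delta D))$ sets $U_a$ are nonempty. Split their indices into $O(\Delta)$ families, each with at most $D/4$ members spaced at least $5$ apart.

Each family satisfies the hypotheses of Lemma 6. For members $b<a$,
$$\operatorname{dist}(U_a,U_b)\ge2^{a-2}/\Delta\ge50T_a.$$
Also, $U_a\ne\emptyset$ implies $(L-1)\Delta\ge2^{a-1}-1$, so $L-1\ge50T_a$.

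If $z$ is within distance $12T_a$ of $i\in U_a$, then (1) gives
$$\log\big(\rho_{L-12T_a-4}(z)/D\big)\ge\tau(i)-1-(24T_a+3)\Delta\ge2^{a-2}.$$
Lemma 6 thus bounds the contribution of each family by $O(\Delta^{32}\log R^*)$. Summing over the families gives (7). ∎

### C.4 Proof of the Lower Bound in Theorem 4

#### C.4.1 Gates

Vertices with equal neighborhoods are *twins*. Channels computable at a positive layer agree on twins. Let $S^+$ consist of $S$ and all twins of its members, and let $m_j$ be the size of the twin class of $j$.

**Lemma 7.** *Suppose the rows of $A$ indexed by $S$ are linearly independent. For every $l\ge1$ there are positive $y,y'\in\mathbb R^V$ such that the gate $g:=\Pi^l(y')-\Pi^l(y)-\mathbf 1$ vanishes exactly on $S^+$.*

*Proof.* Since $A$ is symmetric, $u=\log\Pi^l(y)=A^l\log y$ ranges over the image of $A$. So does $u'=\log\Pi^l(y')$. Extend $S$ to a set $\bar S$ indexing a row basis. The coordinates in $\bar S$ parametrize the image freely. Impose $u'_j=\varphi(u_j)$ for $j\in S$, where $\varphi(t)=\log(1+e^t)$. Then $g$ vanishes on $S^+$.

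For $k\notin S^+$, write row $k$ in this basis, with coefficients $\lambda_j$. We claim that $u'_k-\varphi(u_k)$ is a nonzero analytic function of the free coordinates. If $\lambda_j\ne0$ for some $j\notin S$, it depends on $u'_j$. Otherwise at least two coefficients $\lambda_i,\lambda_j$ are nonzero, because proportional nonzero $0/1$ vectors are equal. The mixed derivative in $u_i,u_j$ is then $-\lambda_i\lambda_j\varphi''(u_k)\ne0$. A generic choice works for all $k$. ∎

Suppose such a gate $g$ and a channel $v$ are computable together at layer $l<L$. Apply Lemma 2 to $g+\varepsilon v$, rescale, and let $\varepsilon\to0$. We obtain
$$\mathrm{sep}\Big(\prod_{i\in S}v_i^{e_i}\Big)\le R^*,\qquad e_i:=m_i\rho_{L-l}(i).\tag{8}$$

#### C.4.2 From Flow to Separation Rank

**Lemma 8.** *Let $D\ge32$, $1\le T\le D/8$, $L\ge T+3$ and $U\subseteq V$. If $\rho_{L-T-2}(i)\ge\omega|\mathcal B(i,2)|$ for all $i\in U$, where $\omega\ge D$, then*
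$$\log R^*\ge\tfrac18D\,\Phi_T^U\log(\omega/D).$$

*Proof.* Lemmas 3 and 4 give sets $S_0\subseteq I\cap U$, $S_1,\dots,S_{2T-1}\subseteq U$ and $S_{2T}\subseteq U\setminus I$ of common size $k\ge\Phi_T^U/2$, with every $A[S_t,S_{t-1}]$ nonsingular. Put $S=S_T$. We use the channel $\mathbf 1$, one base point, and two channels for each of $T+1$ gates. This leaves $p+1$ signals, where $p=D-2T-5\ge D/2$.

**Transport.** Let $b^{(1)}=\mathbf 1$ and $b^{(l+1)}=\Pi(b^{(l)})+\Lambda_lg_l$, where $g_l=\Pi^l(y'_l)-\Pi^l(y_l)-\mathbf 1$. The first $T$ layers multiply each signal by $M=\Pi'(b^{(T)})\cdots\Pi'(b^{(1)})$. This matrix is polynomial in the parameters $(\Lambda_l,y_l,y'_l)$. If the $b^{(l)}$ have no zero entries, then
$$M=\operatorname{diag}(\Pi(b^{(T)}))\,AG_{T-1}A\cdots G_1A,\qquad G_l=\operatorname{diag}\big(\Pi(b^{(l)})/b^{(l+1)}\big).$$

Take $g_l$ to be a gate for $S_l$, and choose $\Lambda_1,\Lambda_2,\dots$ successively large. Each $G_l$ is then arbitrarily close to the indicator of $S_l^+$. For the exact indicators, the block $[S,S_0]$ of $AG_{T-1}\cdots G_1A$ is a product of the blocks $A[S_t,S_{t-1}]$ and positive diagonal matrices of twin multiplicities. So $\det M[S,S_0]$ is a nonzero polynomial in the parameters.

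Gates for $S_{2T-l}$ show the same for $\det M[S,S_{2T}]$. Fix parameters that make both nonzero. We can then arrange that signal $u_d$ equals $z_d:=\xi_d+\eta_d\in\mathbb R^S$ on $S$ at layer $T$, for $d=0,\dots,p$.

**Producing bilinear forms.** Let $g$ be a gate for $S$ at layer $T$. As $\Lambda\to\infty$, for $i\in S$,
$$\frac{\Pi^2(\mathbf 1+\Lambda g+u_d)_i}{\Pi^2(\mathbf 1+\Lambda g)_i}\longrightarrow Y_i(z_d):=\prod_{j\in S}(1+z_{j,d})^{B_{ij}},\qquad B_{ij}:=m_j(A^2)_{ij}.$$
The $S\times S$ matrix $B$ is invertible, since $A^2[S,S]$ is the Gram matrix of independent rows. Its row $B_i$ is nonnegative, is supported in $\mathcal B(i,2)$, and has $B_{ii}\ge2$.

Apply (8) at layer $T+2$ to $v=\sum_dw_d\big(\Pi^2(\mathbf 1+\Lambda g+u_d)-\Pi^2(\mathbf 1+\Lambda g)\big)$, for arbitrary scalars $w_d$. Rescale and let $\Lambda\to\infty$. Then
$$\prod_{i\in S}\Big(\sum_{d=0}^pw_d\,(Y_i(z_d)-1)\Big)^{e_i}$$
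has separation rank at most $R^*$, where $e_i\ge\omega|\mathcal B(i,2)|$.

Set $w_d=1$ for $d\ge1$. Replace $z_0$ by $z_0/w_0$ and let $w_0\to\infty$. The summand $d=0$ becomes $(Bz_0)_i$, which we may set to any left function plus any right function. Scale $\xi_d,\eta_d$ by $\varepsilon$ for $d\ge1$, and choose
$$(Bz_0)_i=\varepsilon^2x_i-\sum_{d\ge1}\big(Y_i(\varepsilon\xi_d)+Y_i(\varepsilon\eta_d)-2\big),$$
with new left variables $x_i$. Dividing each factor by $\varepsilon^2$ and letting $\varepsilon\to0$ shows that
$$F:=\prod_{i\in S}\Big(x_i+\sum_{d=1}^p\xi_d^\top H_i\eta_d\Big)^{e_i}$$
has separation rank at most $R^*$. Here $H_i=B_iB_i^\top-\operatorname{diag}(B_i)$ is the Hessian of $Y_i$ at zero.

**A combination of large rank.** Write $H(\lambda)=\sum_i\lambda_iH_i$. Choose $\lambda^0$ maximizing its rank, and let $\mathcal K$ be the kernel of $H(\lambda^0)$. Every form
$$u^\top H_iu=\langle B_i,u\rangle^2-\sum_jB_{ij}u_j^2$$
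vanishes on $\mathcal K$. Otherwise, adding a small multiple of $H_i$ would increase the rank.

On the coordinates $\operatorname{supp}B_i$, this form is negative definite on the hyperplane $\langle B_i,u\rangle=0$. So the projection of $\mathcal K$ to these coordinates has dimension at most one. If $u\in\mathcal K$ has $u_i\ne0$, then $B_{ii}\ge2$ forces $u_j\ne0$ for some other $j\in\operatorname{supp}B_i$. Thus every nonzero coordinate functional on $\mathcal K$ is proportional to another one. It follows that $\dim\mathcal K\le k/2$. Choose a set $S'$ of at least $k/2$ independent rows of $H(\lambda^0)$.

**Counting.** By Taylor's formula,
$$F=\exp\Big(\sum_d\xi_d^\top H(\partial_x)\eta_d\Big)\prod_ix_i^{e_i}.$$
The coefficient of a monomial $\eta^\mu$ is therefore a nonzero multiple of $Q_\mu(\xi,\partial_x)\prod_ix_i^{e_i}$, where
$$Q_\mu(\xi,\lambda):=\prod_{j,d}\big(H(\lambda)\xi_d\big)_j^{\mu_{j,d}}.$$

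Let $\mu$ range over $\{0,\dots,\lfloor\omega/p\rfloor\}^{S'\times[p]}$. The polynomials $Q_\mu$ are linearly independent, because at $\lambda=\lambda^0$ they are distinct monomials in independent linear forms. The variable $\lambda_i$ occurs only in factors with $j\in\mathcal B(i,2)$, so its degree is at most $\omega|\mathcal B(i,2)|\le e_i$. On polynomials with these degree bounds, the map $Q\mapsto Q(\xi,\partial_x)\prod_ix_i^{e_i}$ is injective.

Hence $F$ has at least $(\omega/D)^{pk/2}$ independent coefficients, and its separation rank is at least this large. Finally, $pk/2\ge D\,\Phi_T^U/8$. ∎

#### C.4.3 Completing the Proof

Note that $\Phi_T(I)\ge(T/L)\Phi_L(I)$ for $T\le L$.

If $L\ge14$, apply Lemma 8 with $U=V$ and $T=\lfloor L/8\rfloor$. Since $\rho_2(i)\ge|\mathcal B(i,2)|$, we may take $\omega=\delta^{L-T-4}$. Then $\omega/D\ge\delta^{L/8}$, which gives the claim.

If $2\le L\le13$, take a flow $S_0,S,S_2$ for $T=1$, so that $|S|\ge\Phi_1(I)/2$. Use $D-3$ signals that are positive on $S_0\cup S_2$ and equal to $1$ elsewhere. The matrices $A[S,S_0]$ and $A[S,S_2]$ are nonsingular. Solving linear equations in the logarithms, we can arrange $\Pi(u_d)_i=\xi_{i,d}\eta_{i,d}$ for $i\in S$, with arbitrary positive $\xi,\eta$. Apply (8) to $v=\sum_d\Pi(u_d)$, and then use (4):
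$$\log R^*\ge|S|(D-4)\log(\delta^{L-1}/D)=\Omega\big(DL\log\delta\cdot\Phi_L(I)\big).\qquad∎$$

### C.5 Proof of Theorem 5

Lemmas 1, 2, 6 and 8 hold for $f_{\theta,t}$, with the same proofs, when $\rho_l(i)$ counts only walks that end at $t$. The function $f_{\theta,t}$ is unchanged by restricting the graph to $\mathcal B(t,L)$. This gives the upper bound.

For the lower bound, take $U=\mathcal B(t,L/4)$ and $T=\lfloor L/100\rfloor$. Lemmas 6 and 8 involve walks of length at least $7L/8-4$ from vertices $i$ within distance $3L/8$ of $t$. Such a walk may first visit any vertex of $\mathcal B(i,2)$ and return, in four steps. It may then make at least $L/4-5$ two-step excursions, with at least $\delta$ choices each, before proceeding to $t$.

There are therefore at least $|\mathcal B(i,2)|\,\omega$ such walks, where $\omega=\delta^{L/4-5}$. Moreover, $\log(\omega/D)=\Omega(L\log\delta)$. If $L\le D$, apply Lemma 8. Otherwise apply Lemma 6 with $q=1$, together with $\Gamma_T^U\ge\Phi_T^U$. ∎
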